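# ASYMPTOTIC EXISTENCE OF THE INSTRUMENTAL WEIGHTED VARIABLES: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

Running head: Existence of instrumental weighted variables

**Abstract.** The Instrumental Weighted Variables estimator is defined as a solution of rank-weighted normal equations. We ask whether these equations have a solution. We assume i.i.d. data with all moments finite, a positive Lipschitz conditional density of errors, a nonconstant piecewise smooth Lipschitz weight function, and regular identification. With two or more coefficients, a solution exists with probability tending to one if and only if the instruments are a linear transformation of the explanatory variables, in which case the estimator reduces to the Least Weighted Squares. With one coefficient, the criterion is monotonicity of the symmetrized support of regressor and instrument. In all other cases there are, almost surely, infinitely many sample sizes without any solution. If tied residuals may share their weights, a solution exists with probability tending to one and is unique up to $O_p(n^{-2})$.

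Key words and phrases: Robustness, instrumental variables, implicit weighting, existence of estimate, discontinuous normal equations.

## INTRODUCTION OF THE FRAMEWORK

Consider the regression model
$$Y_i=X_i'\beta^0+e_i,\qquad i=1,\dots,n,$$
with explanatory variables $X_i\in\mathbb R^p$ and instruments $Z_i\in\mathbb R^p$, where $p$ is fixed. Put $r_i(\beta)=Y_i-X_i'\beta$. By equivariance we take $\beta^0=0$.

**C1** *The vectors $(X_i',Z_i',e_i)'$ are i.i.d. and have finite moments of all orders. Given $(X_1,Z_1)=(x,z)$, the error $e_1$ has a positive density $f(r|x,z)$, which is bounded and Lipschitz in $r$, uniformly in $(x,z)$.*

**C2** *The function $w:[0,1]\to[0,1]$ is nonincreasing, Lipschitz and piecewise continuously differentiable, with $w(0)=1>w(1)$.*

**Remark 1** *No density of $(X_1,Z_1)$ is required. An intercept, discrete variables and regressors serving as their own instruments are allowed.*

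A *ranking at $\beta$* is any vector $\pi$ of integers with
$$\#\{j:|r_j(\beta)|<|r_i(\beta)|\}<\pi_i\le\#\{j:|r_j(\beta)|\le|r_i(\beta)|\}.$$
It is unique when there are no ties. Write $w_k=w((k-1)/n)$.

**Definition 1** (Víšek (2009)) *The Instrumental Weighted Variables (IWV) estimator is any $\beta$ which, for at least one ranking at $\beta$, solves*
$$NE_n(\beta)=\sum_{i=1}^n w_{\pi_i}Z_i\,r_i(\beta)=0.\tag{1}$$

Let $\mathcal E_n$ be the event that (1) has a solution. At points with ties, all bounds on $NE_n$ below are meant for every ranking.

Denote by $F_\beta$ the distribution function of $|r_1(\beta)|$ and put
$$\psi(\beta)=E\big[w(F_\beta(|r_1(\beta)|))Z_1r_1(\beta)\big],\qquad A=E\big[w(F_0(|e_1|))Z_1X_1'\big],\qquad J=-\frac{\partial\psi}{\partial\beta'}(0).$$
The derivative exists by Lemma 5. By regular identification we mean the following two conditions.

**C3** *$\psi(0)=0$, and $\inf_{\|\beta\|\ge\delta}\|\psi(\beta)\|/\|\beta\|>0$ for every $\delta>0$.*

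**C4** *The matrices $A$ and $J$ are nonsingular.*

**Remark 2** *Let $(X_1',Z_1',e_1)'$ be centered and nondegenerate normal, with $EZ_1e_1=0$ and $EZ_1X_1'$ nonsingular. Conditioning on the residual shows that $\psi(\beta)=-J\beta$ and that $A$ and $J$ are positive multiples of $EZ_1X_1'$. So C1, C3 and C4 hold. A single uncontaminated observation in the simulation study of Víšek (2009) has such a law.*

## RECALLING WHAT IS KNOWN ABOUT THE SOLUTIONS

For $Z_i=X_i$, (1) are the normal equations of the *Least Weighted Squares* (LWS). Víšek (2009) showed that they are always solvable, by minimizing the weighted sum of squares jointly over $\beta$ and the permutations of weights. For general instruments he proved that any sequence of solutions is consistent. Later results include an asymptotic representation (Víšek (2014)) and $\sqrt n$-consistency under heteroscedasticity (Víšek (2017)). These are assertions about all solutions. To our knowledge, it has not been decided whether there are any.

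Other discontinuous estimating equations are known to lack exact roots, and one works with approximate roots instead, see Jurečková (1971), Pakes and Pollard (1989) or Tsiatis (1990). Iterated outlier removal in two stage least squares is likewise studied through asymptotic expansions, see Jiao (2026). Such expansions cannot settle exact solvability. Nor does discontinuity settle it, since the equations of LWS are discontinuous too.

Under C1–C4, Theorem 1 lists all laws for which $P(\mathcal E_n)\to1$. For $p\ge2$ the list contains only LWS. Theorem 2 shows how the definition can be repaired.

## WHY A SOLUTION CAN BE MISSING

Take $n=3$, $p=1$, $w(\alpha)=1-\alpha$ and
$$X=(1,2,1)',\qquad Z=(2,1,1)',\qquad Y=(2,2,-15)'.$$
Each assignment of weights turns (1) into a linear equation, whose root induces a new assignment. In the table the weights are multiplied by 3.

| weights | 3,2,1 | 2,3,1 | 3,1,2 | 1,3,2 | 2,1,3 | 1,2,3 |
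|---|---|---|---|---|---|---|
| root | $1/11$ | $-1/11$ | $-8/5$ | $-2$ | $-35/9$ | $-37/9$ |
| induced weights | 2,3,1 | 3,2,1 | 3,2,1 | 3,2,1 | 3,2,1 | 3,2,1 |

No assignment reproduces itself. Ties occur at $-13/2$, $-13/3$, $0$, $4/3$ and $17$, and substitution shows that none of these points solves (1). Hence the estimator does not exist.

The first two observations are ordered oppositely by $X$ and by $Z$, and $NE_n$ jumps over zero when they exchange ranks. One might hope that monotone instruments prevent this. For $p=1$ they do, provided monotonicity is understood as follows. For $p\ge2$ much more is needed.

**Definition 2** *Let $\mathcal S$ be the union of the support of $(X_1,Z_1)$ and its reflection through the origin. The instruments are called exceptional if*

- *$p\ge2$ and $Z_1=MX_1$ a.s. for a constant matrix $M$, or*
- *$p=1$ and the product $(x_2-x_1)(z_2-z_1)$ does not take both signs for $(x_1,z_1),(x_2,z_2)\in\mathcal S$.*

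## NORMAL EQUATIONS ON THE SCALE $n^{-2}$

Replacing $Z_i$ by $J^{-1}Z_i$ affects neither the solutions, nor the conditions, nor Definition 2. So we assume $J=I_p$ everywhere except in the Appendix. The letters $c,C$ denote positive constants which do not depend on $n$, on $\beta$ or on the scale $d$ introduced below.

For a given $\beta$ put
$$a_i=|r_i(\beta)|,\quad s_i=\operatorname{sign}r_i(\beta),\quad m_i=(s_i,X_i,Z_i),\quad \rho_i=1+\|X_i\|,\quad h_{ij}=n^2(a_j-a_i).$$
We use this notation only for countably many $\beta$, so a.s. the $a_i$ are distinct and positive. We call $m_i$ the *mark*. Let $Q$ be the product of the counting measure on $\{-1,1\}$ and the law of $(X_1,Z_1)$. With respect to $da\,dQ$, the pair $(a_i,m_i)$ has the density $g_\beta(a,m)=f(sa+x'\beta|x,z)$.

For a pair of marks $\mathbf m=(m_1,m_2)$ put
$$u=s_2x_2-s_1x_1,\qquad v=s_2z_2-s_1z_1,\qquad \rho=2+\|x_1\|+\|x_2\|.$$
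The subscript $ij$ means evaluation at $(m_i,m_j)$. With $\lambda(a)=-w'(F_0(a))$, where $w'$ is the right derivative, define
$$\mu(d\mathbf m)=\Big(\int_0^\infty a\lambda(a)g_0(a,m_1)g_0(a,m_2)\,da\Big)Q(dm_1)Q(dm_2).$$
By C1 and C2, this measure is symmetric in the two marks, has all moments, and is equivalent to $Q\times Q$.

We are going to perturb the errors. For $\xi\in\mathbb R^n$ let
$$G^\xi_\beta(t)=-n\,NE_n(\beta+t/n^2),$$
computed from the sample with errors $e_i+\xi_i/n^2$. Write $G_\beta=G^0_\beta(0)$.

**Definition 3** *A deformation is a measurable family $\varphi=(\varphi_{\mathbf m})$ of odd increasing bijections of $\mathbb R$, symmetric in the two marks, having a common Lipschitz constant and satisfying $\varphi_{\mathbf m}(y)=y$ for $|y|\ge\rho$. Put*
$$\Phi_\varphi(t)=At-\tfrac12\int v\,\varphi_{\mathbf m}(u't)\,d\mu .$$
*A vector $\xi$ is $(\varphi,\kappa)$-admissible at scale $d$ if $|\xi_i|\le d\rho_i$ for all $i$, $\ n^{-1}\sum_i\|Z_i\||\xi_i|\le\kappa d$, and*
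$$\big|h_{ij}+s_j\xi_j-s_i\xi_i-d\varphi_{ij}^{-1}(h_{ij}/d)\big|\le\kappa d\rho_{ij}\quad\text{whenever } i\ne j,\ |h_{ij}|\le2d\rho_{ij}.$$
*The point $\beta$ is $(\varphi,\eta,\kappa)$-regular at scale $d$ if*
$$\|G^\xi_\beta(t)-G_\beta-d\,\Phi_\varphi(t/d)\|\le\eta d\tag{2}$$
*for all such $\xi$ and all $\|t\|\le d$, and if*
$$\sum_{i\ne j}\rho_{ij}I\{|h_{ij}|\le2d\rho_{ij}\}\le C_0d.\tag{3}$$

Thus $\varphi$ prescribes new gaps between nearly tied residuals, and $\Phi_\varphi$ describes the resulting equations. The constant $C_0$ and the numbers $\kappa(\varphi,\eta)\in(0,1]$ used below come from Lemma 5. That lemma also gives
$$J=A-\tfrac12\int vu'\,d\mu,\tag{4}$$
so that $\Phi_{\rm id}(t)=t$. Put $\kappa_0=\kappa({\rm id},1/8)$.

**Lemma 1** *Let C1–C4 hold, let $\varphi$ be a deformation, $\eta>0$ and $\kappa=\kappa(\varphi,\eta)$. For any $\varepsilon>0$ there are $\delta>0$, $K_1$ and $K$ such that, for large $n$ and with probability at least $1-\varepsilon$, the grid*
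$$\mathcal G_n=\{\beta\in n^{-2}\mathbb Z^p:\|\beta\|\le K_1/\sqrt n\}$$
*contains a point $\beta$, called good, with the following properties:*

1. *$\|G_\beta\|\le K$;*
2. *$\beta$ is both $({\rm id},1/8,\kappa_0)$-regular and $(\varphi,\eta,\kappa)$-regular at every scale $d\in[K,\delta n^2]$ which is a power of two;*
3. *the pairs $\{i,j\}$ with $|h_{ij}|\le n^{1/4}$ are disjoint.*

**Proof:** We first show that the points where $G_\beta$ is small are regular. Then we reach a good point by Newton's iterations.

Apply Lemma 5 to $({\rm id},1/8)$ and to $(\varphi,\eta)$. Pool the two families of kernels, intersect the events $\Omega_n$, and take the smaller $\delta$ and $\epsilon_0$. By Lemma 3 choose $K_1$ so that $\|G_0\|\le K_1n^{3/2}/2$ with probability at least $1-\varepsilon/2$.

For $\beta\in\mathcal G_n$ and a power of two $d\in[K,\delta n^2]$, call $(\beta,d)$ *bad* if $\|G_\beta\|\le d$ and $|T_k-ET_k|>\epsilon_0d$ for one of the kernels. The grid has at most $Cn^{3p/2}$ points. By Lemma 4, $(\beta,d)$ is bad with probability at most $C_qd^{-q/4}$ for every even $q$. So the probability that some pair with $d>n^{1/4}$ is bad tends to zero.

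Let $d\le n^{1/4}$. Except with probability $O(n^{-q})$ we have $\max_i\rho_i\le n^{1/8}$. Then $T_k$ equals its restriction to the pairs with $|h_{ij}|\le\sqrt n$, which is measurable with respect to the $\sigma$-field of Lemma 6. That lemma gives
$$P((\beta,d)\text{ is bad})\le C_qd^{\,p-q/4}n^{-3p/2}+O(n^{-q}).$$
Take $q=4p+4$ and sum over $\beta$ and $d$. A bad pair exists with probability at most $C/K+o(1)$. Fix a power of two $K\ge4\sqrt p$ with $C/K<\varepsilon/4$.

At a fixed $\beta$, property 3 fails with probability at most $Cn^3(n^{-7/4})^2=Cn^{-1/2}$. By Lemma 6 again, the probability that it fails at some grid point with $\|G_\beta\|\le K$ tends to zero.

Outside the excluded events, start at $\beta=0$. If $g=\|G_\beta\|>K$, obtain $t\in\mathbb Z^p$ by rounding the coordinates of $-G_\beta$ towards zero. Let $d\in[g,2g)$ be a power of two. Since $(\beta,d)$ is not bad, (2) yields
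$$\|G_{\beta+t/n^2}\|\le\sqrt p+d/8\le g/2 .$$
Move to $\beta+t/n^2$ and repeat. The total displacement is at most $2\|G_0\|/n^2$, so we stay in $\mathcal G_n$. The iterations stop at a good point. □

At a good point, (2) has the following consequence. Let $4K\le\|t\|\le\delta n^2/2$, and let $\xi$ be $({\rm id},\kappa_0)$-admissible at the power of two lying in $[\|t\|,2\|t\|)$. Then
$$\|G^\xi_\beta(t)-t\|\le K+\|t\|/4\le\|t\|/2.\tag{5}$$

## EXISTENCE OF THE INSTRUMENTAL WEIGHTED VARIABLES

Between its jumps, $G^\xi_\beta$ is affine with a bounded slope, so it expands volumes by a bounded factor. If its overall slope, jumps included, has a much larger determinant, it must omit many values. The next lemma shows that such a slope can be produced without creating new zeros elsewhere.

**Lemma 2** *Let C1–C4 hold and let the instruments not be exceptional. For any $D>0$ and $\theta\in(0,1]$ there are a deformation $\varphi$ with $\varphi_{\mathbf m}(y)=y$ for $|y|\ge\theta\rho$, a matrix $R$ with $|\det R|\ge D$, and numbers $c_0,\nu_0>0$ such that*
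$$\|\Phi_\varphi(t)\|\ge c_0\|t\|\ \text{ for all }t,\qquad \|\Phi_\varphi(t)\|\ge\tfrac12\|Rt\|\ \text{ for }\|t\|\le\nu_0.\tag{6}$$

**Proof:** Replacing $\varphi(y)$ by $\theta\varphi(y/\theta)$ replaces $\Phi_\varphi(t)$ by $\theta\Phi_\varphi(t/\theta)$. So it suffices to consider $\theta=1$. We describe the available slopes, join $I_p$ to $R$ through nonsingular ones, and run along this path slowly as $\|t\|$ decreases.

*Step 1.* Let $\Gamma$ consist of the symmetric measurable functions $\gamma(\mathbf m)$ bounded away from $0$ and $\infty$. Put
$$B_\gamma=\tfrac12\int vu'\gamma\,d\mu,\qquad\mathcal C=\{B_\gamma:\gamma\in\Gamma\},\qquad\mathcal L=\operatorname{span}\{vu':(u,v)\in\mathcal S-\mathcal S\}.$$
Then $\mathcal C$ is a convex cone in $\mathcal L$. As $\mu$ is equivalent to $Q\times Q$, concentrating $\gamma$ shows that every generator $vu'$ of $\mathcal L$ lies in the closure $\overline{\mathcal C}$. Hence $\mathcal C$ spans $\mathcal L$. Small bounded symmetric perturbations of $\gamma$ remain in $\Gamma$, so $\mathcal C$ is open in $\mathcal L$. In particular $\mathcal C+\overline{\mathcal C}\subset\mathcal C$.

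We claim that $A\in\mathcal C$. The function $\bar w(m)=E[w(F_0(|e_1|))\,|\,X_1=x,Z_1=z]$ is positive. Summation over the signs cancels the mixed terms and gives
$$\iint vu'\,\bar w(m_1)\bar w(m_2)\,Q(dm_1)Q(dm_2)=8A\int_0^1w(\alpha)\,d\alpha .$$
Thus $A\in\mathcal L$. If $A\notin\mathcal C$, some nonzero linear functional $\ell$ on $\mathcal L$ is nonnegative on $\overline{\mathcal C}$ and has $\ell(A)\le0$. The display forces $\ell(vu')=0$ almost everywhere. By continuity $\ell$ vanishes on all generators, a contradiction.

Therefore $\mathcal R=A-\mathcal C$ is convex and open in $\mathcal L$, and it contains $0$. By (4) it contains $I_p$.

*Step 2.* Let $p\ge2$ and $\mathcal V=\operatorname{span}\mathcal S$. Since $A$ is nonsingular, both coordinate projections map $\mathcal V$ onto $\mathbb R^p$. Since $\mathcal V$ is not the graph of a linear map, it contains a point $(0,z_0)$ with $z_0\ne0$.

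As $\mathcal S=-\mathcal S$, we have $zx'\in\mathcal L$ for $(x,z)\in\mathcal S$. Consequently $z_1x_2'+z_2x_1'\in\mathcal L$ for any two points of $\mathcal S$ and, by bilinearity, for any two points of $\mathcal V$. It follows that $z_0x'\in\mathcal L$ for every $x\in\mathbb R^p$. Choose $x_0\ne0$ orthogonal to $z_0$; this is where $p\ge2$ is used. The matrices
$$N_\sigma=I_p+\sigma z_0x_0',\qquad\sigma\in\mathbb R,$$
lie in $\mathcal L$, have determinant one, and satisfy $N_\sigma^{-1}=N_{-\sigma}$.

The functions $x'z_0$ and $x_0'z$ are both nonconstant on $\mathcal S$. Hence some two points of $\mathcal S$ are distinguished by both. Indeed, take two points distinguished by the first function. If the second function agrees on them, take a third point where it has another value, and pair that point with a suitable one of the two. So there is $(u_*,v_*)\in\mathcal S-\mathcal S$ with $(u_*'z_0)(x_0'v_*)\ne0$. Choose $N=N_\sigma$ so that
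$$u_*'N^{-1}v_*=u_*'v_*-\sigma(u_*'z_0)(x_0'v_*)<0 .$$
For $p=1$ take $N=1$; Definition 2 then provides $(u_*,v_*)$ with $u_*v_*<0$.

In both cases consider the polygonal path with vertices
$$I_p,\qquad\epsilon I_p,\qquad\epsilon N,\qquad R=\epsilon(N-\Lambda v_*u_*').$$
By Step 1 it lies in $\mathcal R$ for a small $\epsilon>0$ and every $\Lambda>0$. The determinant $\det R=\epsilon^p(1-\Lambda u_*'N^{-1}v_*)$ increases to infinity with $\Lambda$. So all matrices on the path are nonsingular, and we can arrange $\det R\ge D$.

*Step 3.* Represent the vertices by elements of $\Gamma$, the first one by $\gamma=1$, and interpolate linearly. We obtain $R(\tau)=A-B_{\gamma_\tau}$, with $\gamma_\tau=1$ for $\tau\le0$ and $R(\tau)=R$ for $\tau\ge1$. The functions $\gamma_\tau$ are uniformly bounded away from $0$ and $\infty$ and uniformly Lipschitz in $\tau$. Define
$$\varphi_{\mathbf m}(y)=y\,\gamma_{\alpha\log(\rho/|y|)}(\mathbf m),\qquad\varphi_{\mathbf m}(0)=0 .$$
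For small $\alpha>0$ its derivative $\gamma_\tau-\alpha\,\partial\gamma_\tau/\partial\tau$ lies between two positive constants. So $\varphi$ is a deformation.

For $t\neq0$ put $\tau=\alpha\log(1/\|t\|)$. Since $|u't|\le\rho\|t\|$,
$$|\varphi_{\mathbf m}(u't)-\gamma_\tau u't|\le C\alpha|u't|\log\frac{\rho\|t\|}{|u't|}\le C\alpha\rho\|t\| .$$
Hence $\|\Phi_\varphi(t)-R(\tau)t\|\le C\alpha\|t\|$, with $C$ independent of $\alpha$. The inverses $R(\tau)^{-1}$ are bounded, so for small $\alpha$ this is at most $\frac12\|R(\tau)t\|$. This gives (6) with $\nu_0=e^{-1/\alpha}$. □

**Theorem 1** *Let C1–C4 hold.*

*(i) If the instruments are exceptional, then $P(\mathcal E_n)\to1$.*

*(ii) Otherwise $\limsup_nP(\mathcal E_n)<1$, and with probability one the equations (1) have no solution for infinitely many $n$.*

**Proof of (i):** If $Z_i=MX_i$, the LWS estimator solves (1).

Let $p=1$. The function $\psi$ is continuous, vanishes only at $0$, and has $\psi'(0)=-1$. So $\psi(-1)>0>\psi(1)$, and C3 gives $\psi(\beta)\to-\infty$ as $\beta\to\infty$. If the product in Definition 2 were always nonpositive, we would have $X_1Z_1\le0$ and $\psi(\beta)\ge-E|Z_1e_1|$ for $\beta>0$. Hence the product is always nonnegative.

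Consider a group of observations whose absolute residuals have a common value $a>0$ at some point. Their values $s_iX_i$ are distinct, since a.s. the $|e_i|$ are distinct. Just to the right of the point, larger weights go to larger $s_iX_i$, and thus to weakly larger $s_iZ_i$. This assignment maximizes the contribution $a\sum w_{\pi_i}s_iZ_i$ of the group. So all jumps of $NE_n$ are upward.

By Lemma 3, $NE_n(-1)>0>NE_n(1)$ with probability tending to one. On this event the point $\hat\beta=\inf\{\beta>-1:NE_n(\beta+)<0\}$ satisfies
$$0\le NE_n(\hat\beta-)\le NE_n(\hat\beta+)\le0,$$
and so it solves (1).

**Proof of (ii):** We remove all solutions by changing a bounded number of errors by $O(n^{-2})$, and we check that this costs only a constant factor in probability. The last step is a local modification argument of the kind used in percolation, see Burton and Keane (1989).

*Step 1: the constants.* Put
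$$C_1=2+E\|Z_1\|\|X_1\|,\qquad D=4(2C_1^2)^p/|\det A|,\qquad\theta=\kappa_0/12 .$$
Take $\varphi,R,c_0,\nu_0$ from Lemma 2 and let $\nu=\min(\theta,c_0\nu_0/C_1)$. Apply Lemma 1 with $\eta=\nu/2$ and $\varepsilon=1/4$. Finally, fix a power of two $L\ge\max(2K/\nu,1/\kappa,1/\theta)$.

The following statements hold with probability tending to one.

(a) $\max_i(\rho_i+\|Z_i\|)\le n^{1/8}$ and $n^{-1}\sum_i\|Z_i\|\|X_i\|\le C_1-1$.

(b) $\min_if(e_i|X_i,Z_i)\ge n^{-3/2}$.

(c) For all $\beta\in\mathcal G_n$ and all sets $\mathcal I$ of at most $C_0L$ indices, the matrix $A_{\mathcal I}=n^{-1}\sum_{i\notin\mathcal I}w_{\pi_i}Z_iX_i'$, with $\pi$ the ranking at $\beta$, satisfies $|\det A_{\mathcal I}|\ge|\det A|/2$.

(d) No sample obtained by changing at most $C_0L$ errors, each by at most one, has a solution of norm at least $\delta/4$.

Indeed, (a) follows from C1. Statement (b) fails with probability at most $2n^{-3/8}+nP(|e_1|>n^{1/8})$. Statement (c) follows from (a) and from (11) below, in which $\delta$ can be taken arbitrarily small. Statement (d) follows from C3 and Lemma 3.

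So for large $n$, with probability at least $1/2$, (a)–(d) hold and there is a good point $\beta$. Fix such a sample and such a point.

*Step 2: the perturbation.* Call a pair $\{i,j\}$ *close* if $|h_{ij}|\le L\rho_{ij}$, and let $\mathcal I$ be the union of the close pairs. By (3), $\#\mathcal I\le C_0L$ and $\rho_i\le C_0L$ on $\mathcal I$. By (a) and property 3, even the pairs with $|h_{ij}|\le2L\rho_{ij}$ are disjoint.

For $j\in\mathcal I$ with partner $i$ put
$$\xi_j^*=s_j\,\frac{\rho_j}{\rho_{ij}}\Big(L\varphi_{ij}^{-1}(h_{ij}/L)-h_{ij}\Big).$$
Then $|\xi_j^*|\le\theta L\rho_j$ and $h_{ij}+s_j\xi_j^*-s_i\xi_i^*=L\varphi_{ij}^{-1}(h_{ij}/L)$. All perturbations below vanish outside $\mathcal I$, and by (a) they satisfy $n^{-1}\sum_i\|Z_i\||\xi_i|=o(1)$.

For $\zeta\in[-1,1]^{\mathcal I}$, the vector $\xi^*+\zeta$ is $(\varphi,\kappa)$-admissible at scale $L$. Writing $G^*=G_\beta^{\xi^*+\zeta}$, we obtain from (2)
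$$\|G^*(t)-L\Phi_\varphi(t/L)\|\le K+\eta L\le\nu L\qquad(\|t\|\le L).\tag{7}$$
Next, for $b$ in the ball $\mathcal B=\{\|b\|\le\nu L\}$ put
$$\xi_i=\xi_i^*+\zeta_i+X_i'b,\qquad i\in\mathcal I .$$
This vector satisfies
$$|\xi_i|\le\kappa_0L\rho_i/4\ \text{ on }\mathcal I,\qquad\xi_i=0\ \text{ elsewhere}.\tag{8}$$
Every vector satisfying (8) is $({\rm id},\kappa_0)$-admissible at all scales $d\ge L/4$. By (5) and (d), all zeros of $G^\xi_\beta$ therefore have norm less than $L/4$.

*Step 3: comparing volumes.* Suppose that $t+b$ is such a zero, so that $\|t\|\le L/3$. Compare the residuals defining $G_\beta^\xi(t+b)$ with those defining $G^*(t)$. They coincide on $\mathcal I$, and elsewhere they differ by $X_i'b/n^2$. In both cases the $i$-th residual is at distance less than $L\rho_i/n^2$ from $r_i(\beta)$, so only close pairs can change their order. Thus both cases have the same rankings, and the ranks outside $\mathcal I$ are the original ones. Consequently
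$$0=G_\beta^\xi(t+b)=G^*(t)+A_{\mathcal I}b .$$
By (7) and (a), $\|\Phi_\varphi(t/L)\|\le C_1\nu$. The first inequality in (6) gives $\|t/L\|\le\nu_0$. The second then shows that $t$ belongs to
$$\mathcal T=\{t:\|Rt\|\le2C_1\nu L\},\qquad\operatorname{vol}\mathcal T\le(2C_1)^pD^{-1}\operatorname{vol}\mathcal B .$$

For almost every $\zeta$, ties occur only for $t$ in finitely many hyperplanes. The values of $G^*$ there, over all rankings, form a null set. Off these hyperplanes $G^*$ is piecewise affine, with linear parts of norm at most $C_1$. So $\operatorname{vol}G^*(\mathcal T)\le C_1^p\operatorname{vol}\mathcal T$. Since $-A_{\mathcal I}b\in G^*(\mathcal T)$, statement (c) shows that the points $b$ for which a solution exists have volume at most
$$\frac{2(2C_1^2)^p}{D|\det A|}\operatorname{vol}\mathcal B=\tfrac12\operatorname{vol}\mathcal B .$$
By Fubini's theorem, for some $b$ at least half of the cube $[-1,1]^{\mathcal I}$ gives a sample without solution. In particular, the vectors $\xi\in\mathbb R^{\mathcal I}$ which satisfy (8) and leave no solution have Lebesgue measure at least $1/2$.

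*Step 4: the probability.* Write $\mathcal D$ for the sample and $\mathcal D+\xi$ for the perturbed sample. Let $H_{\beta,\mathcal I}$ be the event that (a)–(d) hold, $\beta$ is good and its close pairs have union $\mathcal I$. Let $W_{\beta,\mathcal I}$ consist of all $(\mathcal D,\xi)$ such that $\mathcal D\in H_{\beta,\mathcal I}$, (8) holds and $\mathcal D+\xi\notin\mathcal E_n$. By Steps 1 and 3,
$$\sum_{\beta,\mathcal I}(P\times{\rm Leb})(W_{\beta,\mathcal I})\ge1/4 .$$

Substitute $\mathcal D'=\mathcal D+\xi$. A bounded number of errors changes by $O(n^{-2})$. So, by (b) and the Lipschitz property of $f$, the density at $\mathcal D$ is at most twice the density at $\mathcal D'$. Moreover, $\xi$ ranges over a cube of bounded volume. Hence
$$\sum_{\beta,\mathcal I}P(H'_{\beta,\mathcal I})\ge c,$$
where $H'_{\beta,\mathcal I}\subset\mathcal E_n^c$ is the set of those $\mathcal D'$ for which $(\mathcal D'-\xi,\xi)\in W_{\beta,\mathcal I}$ for a set of $\xi$ of positive measure.

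It remains to show that a sample $\mathcal D'$ belongs to boundedly many of these sets. Let $\mathcal D'\in H'_{\beta,\mathcal I}$. For this sample, (2) at scale $L/4$ gives $n\|NE_n(\beta)\|\le K+L/32\le L/8$. By (5), $n\|NE_n\|>L/8$ at all grid points farther than $L/(4n^2)$ from $\beta$. So only boundedly many $\beta$ are possible.

For a given $\beta$, consider the pairs whose gaps in $\mathcal D'$ satisfy $|h'_{ij}|\le3L\rho_{ij}/2$. By (8), $|h'_{ij}-h_{ij}|\le L\rho_{ij}/4$. So these pairs cover $\mathcal I$, and by (3) there are at most $C_0L$ of them. Thus only boundedly many $\mathcal I$ are possible.

We conclude that $\liminf_nP(\mathcal E_n^c)>0$. The event that $\mathcal E_n$ fails infinitely often then has positive probability. It is invariant under finite permutations of the observations, so by the zero-one law of Hewitt and Savage (1955) it has probability one. □

**Corollary 1** *Let C1–C4 hold with $p\ge2$. If $EZ_1e_1=0$ and $EX_1e_1\ne0$, then conclusion (ii) of Theorem 1 holds.*

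**Proof:** If $Z_1=MX_1$, then $M$ is nonsingular because $A$ is. Hence $EZ_1e_1=0$ would imply $EX_1e_1=0$. □

**Remark 3** *Víšek (2009) assumes that $(X_1,Z_1)$ has a joint density. This excludes exceptional instruments for every $p$. So whenever his conditions and ours hold together, there is almost surely no sequence of solutions, even from some index on. His consistency theorem should be read as locating all solutions, if there are any.*

**Remark 4** *Endogeneity is not the cause. Take $Z_i=X_i\min(1,1/\|X_i\|)$, a natural way of bounding the influence of leverage points. This is the gradient of an even convex function, so $u'v\ge0$ for every pair. Under C1–C4, it falls under (i) for $p=1$. For $p\ge2$ and $X_1$ with full support it falls under (ii).*

## SHARING THE WEIGHTS OF TIED RESIDUALS

The usual convexification of a discontinuous map provides a remedy.

**Definition 4** *Let $\mathcal K_n(\beta)$ be the convex hull of the values $NE_n(\beta)$ over those rankings at $\beta$ which are permutations. We call $\beta$ a solution with shared weights if $0\in\mathcal K_n(\beta)$.*

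In other words, tied observations may average the weights belonging to their ranks.

**Theorem 2** *Let C1–C4 hold. A solution with shared weights exists with probability tending to one, and $\inf_\beta\|NE_n(\beta)\|=O_p(n^{-1})$. For every fixed $C_2\ge0$ the set*
$$\{\beta:\operatorname{dist}(0,\mathcal K_n(\beta))\le C_2/n\}$$
*lies within $O_p(n^{-1/2})$ of $\beta^0$ and has diameter $O_p(n^{-2})$.*

**Proof:** Apply Lemma 1 with $\varphi={\rm id}$ and let $\beta$ be a good point. Then $\|NE_n(\beta)\|\le K/n$. The bounds (2) and (5), and that of Lemma 3, pass to convex combinations.

By (2), the correspondence $t\mapsto t+n\mathcal K_n(\beta+t/n^2)$ maps the ball of radius $4K$ into itself. It has a closed graph and nonempty convex values. By Kakutani (1941) it has a fixed point, which gives a solution with shared weights.

By C3 and Lemma 3, with probability tending to one the displayed set contains no point of norm at least $\delta/4$. By (5) it then lies within $\max(4K,2C_2)/n^2$ of $\beta$. □

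## CONCLUDING REMARKS

Under C1–C4 and with at least two coefficients, every choice of instruments which changes the LWS equations leaves them unsolvable with probability bounded away from zero for large $n$. The proof gives no useful numerical value of this probability. It also uses finite moments of all orders, which is more than the consistency theory needs.

The algorithm of Víšek (2009) alternates ranking with weighted instrumental variables, and it monitors $\|NE_n\|^2$. On the complement of $\mathcal E_n$, its reweighting step has no fixed point and the monitored functional cannot reach zero, however well the model fits. Theorem 2 gives a target which can be reached. One may solve the equations with shared weights, or stop once $\|NE_n\|$ is of order $1/n$. The two results differ by $O_p(n^{-2})$.

## APPENDIX

Conditions C1 and C2 are assumed throughout. The normalization $J=I_p$ is not used.

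**Lemma 3** *For any fixed $N$,*
$$\sup_\beta\frac{\|n^{-1}NE_n(\beta)-\psi(\beta)\|}{1+\|\beta\|}\to0$$
*in probability, uniformly over the samples obtained by changing at most $N$ errors, each by at most one. If $\psi(0)=0$, then $NE_n(0)=O_p(\sqrt n)$.*

**Proof:** The open and closed slabs $\{|e-x'\beta|<r\}$ and $\{|e-x'\beta|\le r\}$ form a Vapnik–Červonenkis class. So the law of large numbers holds uniformly for their indicators multiplied by any fixed integrable function, see Pollard (1984), Chapter II.

With the constant function, this shows that $w_{\pi_i}$ can be replaced by $w(F_\beta(|r_i(\beta)|))$ with a uniformly vanishing error. The function $r\mapsto w(F_\beta(r))$ is an average of indicators $I\{r<r_0\}$, $r_0\in[0,\infty]$. Using the coordinates of $Z_1e_1$ and $Z_1X_1'$ as the fixed functions gives the first assertion for the original sample.

Changing $N$ errors moves the bounds defining the other ranks by at most $N$. The changed terms themselves are $o_p(n)(1+\|\beta\|)$.

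At $\beta=0$ the error in the weights is $O_p(n^{-1/2})$ by Kolmogorov's theorem. The central limit theorem gives the last assertion. □

A *kernel* is a measurable scalar or vector function $k(y,a,\mathbf m)$ satisfying
$$|k|\le C_*(a+\rho+\|z_1\|)^2\,I\{|y|\le2\rho\}$$
for some $C_*$. Put
$$T_k=T_k(\beta,d)=\sum_{i\ne j}k(h_{ij}/d,a_i,m_i,m_j),\qquad\bar k=\int k\,g_0(a,m_1)g_0(a,m_2)\,dy\,da\,dQ\,dQ .$$

**Lemma 4** *For $\|\beta\|\le1$, $1\le d\le n^2$ and even $q$,*
$$|ET_k/d-\bar k|\le C(\|\beta\|+d/n^2+1/n),\qquad E|T_k-ET_k|^q\le C_qd^{3q/4}.\tag{9}$$
*The constants depend on $k$ only through $C_*$.*

**Proof:** We may take $k$ scalar. With $\epsilon=d/n^2$,
$$ET_k=d\Big(1-\frac1n\Big)\int k\,g_\beta(a,m_1)g_\beta(a+\epsilon y,m_2)I\{a+\epsilon y>0\}\,dy\,da\,dQ\,dQ .$$
The product of densities differs from $g_0(a,m_1)g_0(a,m_2)$ by at most
$$C\rho(\|\beta\|+\epsilon)\big(g_\beta(a,m_1)+g_0(a,m_2)\big).$$
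The indicator matters only for $a\le2\epsilon\rho$. As all moments are finite, the first bound follows.

Regard the pairs of indices as edges. Consider a product of at most $q$ uncentered summands whose graph has a spanning forest with $r$ edges. Its absolute value has expectation at most $C\epsilon^r$. To see this, note that on its support each $a_j$ is bounded by the value at the root of its tree plus twice the sum of the $\rho$'s along the tree. Then integrate out the non-root $a_j$, starting from the leaves. Each ranges over an interval of length $4\epsilon\rho$ and has a bounded density.

Now expand the $q$-th centered moment. Each term factorizes over the connected components of its multigraph, and it vanishes if some component has only one edge. Take a component with $l\ge2$ edges and $s$ vertices, so that $s\le l+1\le3l/2$. Multiply out the centerings. Each factor replaced by its mean contributes $O(\epsilon)$ and shortens the spanning forest by at most one edge. So the component has expectation $O(\epsilon^{s-1})$. Summing over its labelings gives at most
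$$Cn^s\epsilon^{s-1}=Cd\,(d/n)^{s-2}\le Cd^{s/2}\le Cd^{3l/4}.$$
There are finitely many types of multigraphs, and the second bound follows. □

**Lemma 5** *There is a constant $C_0$ with the following property. For any deformation $\varphi$ and $\eta>0$ there are numbers $\kappa=\kappa(\varphi,\eta)$, $\delta$, $\epsilon_0$ in $(0,1]$, finitely many kernels, and events $\Omega_n$ with $P(\Omega_n)\to1$, such that on $\Omega_n$ the conditions*
$$\|\beta\|\le\delta,\qquad1\le d\le\delta n^2,\qquad|T_k-ET_k|\le\epsilon_0d\ \text{ for each of these kernels}$$
*imply that $\beta$ is $(\varphi,\eta,\kappa)$-regular at scale $d$. Moreover, $\psi$ is differentiable at $0$ and (4) holds.*

**Proof:** In this proof $C$ does not depend on $\kappa$ or $\delta$. Let $\xi$ be admissible and $\|t\|\le d$. Put $\tilde r_i=r_i(\beta)+(\xi_i-X_i't)/n^2$. Let $\tilde\pi$ be a ranking of the $|\tilde r_i|$, and let $\pi$ be the ranking at $\beta$. Then
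$$G_\beta^\xi(t)-G_\beta=\frac1n\sum_iw_{\tilde\pi_i}Z_i(X_i't-\xi_i)+\sum_in(w_{\pi_i}-w_{\tilde\pi_i})a_is_iZ_i .\tag{10}$$

Both $a_j$ and $|\tilde r_j|$ are within $3\delta\rho_j$ of $|e_j|$. Apply the Glivenko–Cantelli theorem to the variables $|e_j|\pm3\delta\rho_j$. On events $\Omega_n$ of probability tending to one, $(\pi_i-1)/n$ and $(\tilde\pi_i-1)/n$ are then within $C\delta\rho_i$ of both $F_0(|e_i|)$ and $F_0(a_i)$. By the law of large numbers we may also require on $\Omega_n$ that
$$\Big\|\frac1n\sum_iw_{\tilde\pi_i}Z_iX_i'-A\Big\|\le C\delta .\tag{11}$$
So the first sum in (10) is within $(C\delta+\kappa)d$ of $At$.

In the second sum, $n(w_{\pi_i}-w_{\tilde\pi_i})=\lambda_i(\tilde\pi_i-\pi_i)$ with $|\lambda_i-\lambda(a_i)|\le o_\delta(a_i,m_i)$. Here $o_\delta(a,m)$ is the oscillation of $w'$ within distance $C\delta(1+\|x\|)$ of $F_0(a)$. It is bounded, and it tends to zero with $\delta$ for all but finitely many $a$. Further,
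$$\tilde\pi_i-\pi_i=\sum_{j\ne i}\big(\tilde I_{ij}-I\{h_{ij}<0\}\big),$$
where $\tilde I_{ij}$ is the indicator of $|\tilde r_j|<|\tilde r_i|$, suitably set to $0$ or $1$ at ties.

Fix a finite $\kappa$-net of the unit ball, and take its point $t_0$ within $\kappa$ of $t/d$. For a pair $(i,j)$ put $y=h_{ij}/d$. If $|y|>2\rho$, the pair keeps its order. If $|y|\le2\rho$ and $a_i>4\delta\rho$, neither residual changes sign. Admissibility then gives
$$\big|n^2(|\tilde r_j|-|\tilde r_i|)/d-\big(\varphi^{-1}(y)-u't_0\big)\big|\le2\kappa\rho .$$
It follows that the second sum in (10) is within $CT_{k_2}$ of $T_{k_1}$, where
$$k_1=a\lambda(a)s_1z_1\big(I\{y<\varphi(u't_0)\}-I\{y<0\}\big),$$
$$k_2=a\|z_1\|I\{|y|\le2\rho\}\Big(o_\delta(a,m_1)+I\{a\le4\delta\rho\}+I\{|\varphi^{-1}(y)-u't_0|\le2\kappa\rho\}\Big).$$
These are kernels with $C_*$ independent of $\kappa$, $\delta$ and $t_0$. Exchanging the two marks and using that $\varphi$ is odd, we get
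$$\bar k_1=\int s_1z_1\,\varphi(u't_0)\,d\mu=-\tfrac12\int v\,\varphi(u't_0)\,d\mu .$$
The Lipschitz property of $\varphi$ and dominated convergence give $\bar k_2\le C\kappa+o(1)$ as $\delta\to0$, uniformly in $t_0$. Replacing $t_0$ by $t/d$ changes $\bar k_1$ by at most $C\kappa$.

By the first bound in (9), inequality (2) therefore holds for large $n$ once $\kappa$, $\delta$ and $\epsilon_0$ are small. Adding the kernel $\rho I\{|y|\le2\rho\}$ gives (3).

Finally, take $\varphi={\rm id}$, $\beta=0$, $\xi=0$, $t=n^2b$ and $d=\|t\|$, where $0<\|b\|\le\delta$. By (9), inequality (2) holds with probability tending to one. Divide it by $n^2$ and apply Lemma 3 to get
$$\|\psi(b)-\psi(0)+\Phi_{\rm id}(b)\|\le\eta\|b\| .$$
As $\eta$ was arbitrary, (4) follows. □

Call the observation $i$ *crowded* if $|h_{ij}|\le\sqrt n$ for some $j\ne i$. Let $\mathcal F_\beta$ be the $\sigma$-field generated by $a_1,\dots,a_n$ and by the marks of the crowded observations.

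**Lemma 6** *Let $A$ be nonsingular and fix $K_1$ and $q$. Uniformly in $\|\beta\|\le K_1/\sqrt n$, $d\ge1$ and $H\in\mathcal F_\beta$,*
$$P(H\cap\{\|G_\beta\|\le d\})\le Cd^pn^{-3p/2}P(H)+O(n^{-q}).$$

**Proof:** We use the inequality of Esseen (1968): for a random vector $S$ in $\mathbb R^p$ and $b>0$,
$$\sup_yP(\|S-y\|\le1/b)\le C_p\,b^{-p}\int_{\|\tau\|\le b}|Ee^{\mathrm i\tau'S}|\,d\tau .\tag{12}$$
Write $NE_n(\beta)=\sum_i\omega_is_iZ_i$ with $\omega_i=w_{\pi_i}a_i$. Given $\mathcal F_\beta$, the $\omega_i$ are fixed. The uncrowded marks are then independent, with laws proportional to $g_\beta(a_i,\cdot)\,dQ$.

*Step 1: one summand.* The matrix $EZ_1Z_1'$ is positive definite. For small $\epsilon>0$ it remains so after restriction to
$$U=\{(x,z):f(0|x,z)\ge2\epsilon,\ \|x\|+\|z\|\le1/\epsilon\}.$$
Choose $a_0>0$ so small that $w(F_0(a_0))>1/2$ and that, for large $n$, $g_\beta\ge\epsilon$ whenever $a\le a_0$ and $(x,z)\in U$.

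Let $\chi$ be the characteristic function of $\pm Z_1$ conditioned on $U$, with a fair sign, and put $\sigma=(1-\chi^2)^{1/2}$. For independent copies $V,V^*$ of this vector,
$$\sigma(\tau)^2=\tfrac12E\big|1-e^{\mathrm i\tau'(V-V^*)}\big|^2 .$$
So $\sigma$ is even and subadditive, and $\sigma(\tau)\ge c\|\tau\|$ near zero. For uncrowded $i$ with $a_i\le a_0$, the conditional law of $s_iZ_i$ dominates a fixed multiple of the law of $V$. Its characteristic function is therefore at most $\exp(-c\sigma^2)$ in modulus.

*Step 2: many separated coefficients.* The density of $a_1$ is at least $c$ on $[0,a_0]$. For a constant $\Lambda$, let $\Delta$ be the Lebesgue measure of those $y\in[0,a_0-\Lambda/n]$ for which $[y,y+\Lambda/n]$ contains no $a_i$. Then $E\Delta\le a_0e^{-c\Lambda}$, and one observation changes $\Delta$ by at most $\Lambda/n$. Fix $\Lambda$ large. By the bounded differences inequality of McDiarmid (1989), $\Delta\le a_0/8$ except with exponentially small probability.

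With a similar exception, the largest $a_i$ in $[0,a_0]$ is at least $a_0/2$ and has weight at least $1/2$. Order the observations with $a_i\le a_0$ by the size of $a_i$, and put $\omega_{(0)}=a_{(0)}=0$. The sequence $\omega_{(k)}$ ends at a value of at least $a_0/4$, and by C2
$$\omega_{(k)}-\omega_{(k-1)}\le a_{(k)}-a_{(k-1)} .$$
So the points of $[0,a_0/4]$ farther than $\Lambda/n$ from all $\omega_{(k)}$ have measure at most
$$\sum_k\big(a_{(k)}-a_{(k-1)}-\Lambda/n\big)_+\le\Delta\le a_0/8 .$$
Hence the $\omega_{(k)}$ contain a $1/n$-separated subset of size at least $cn$.

By Lemma 4 with $d=\sqrt n$, at most $C\sqrt n$ observations are crowded, except with probability $O(n^{-q})$. Discard them. On an $\mathcal F_\beta$-measurable event of probability $1-O(n^{-q})$, we are left with $N\ge cn$ uncrowded observations having $a_i\le a_0$. Their coefficients $y_1<\dots<y_N$ lie in $[0,a_0]$ and are $1/n$-separated.

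*Step 3: the characteristic function.* Let $0<\|\tau\|\le c_1n$, with $c_1$ small, and put $l=\lfloor\min(N/2,\,c_1n/\|\tau\|)\rfloor$. Since $\sum_j(y_{j+l}-y_j)\le la_0$, at least $N/4$ indices $j$ satisfy
$$l/n\le y_{j+l}-y_j\le4la_0/N .$$
For these indices the norm of $(y_{j+l}-y_j)\tau$ is at most $4a_0c_1n/N$, which is small. So Step 1 gives
$$\sigma(y_j\tau)+\sigma(y_{j+l}\tau)\ge\sigma\big((y_{j+l}-y_j)\tau\big)\ge c\min(\|\tau\|,1).$$
The conditional characteristic function of $NE_n(\beta)$ is thus at most $\exp(-cn\min(\|\tau\|^2,1))$ in modulus. Its integral over $\|\tau\|\le c_1n$ is $O(n^{-p/2})$.

Cover the ball of radius $d/n$ by $Cd^p$ balls of radius $1/(c_1n)$, apply (12) conditionally, and integrate over $H$. □
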